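# A SHORT PROOF OF STRONG CONVERGENCE OF GENERAL ITERATIVE ALGORITHMS FOR PSEUDOCONTRACTIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a continuous pseudocontractive self-mapping of a closed convex subset of a real Hilbert space, and suppose that $T$ has a fixed point. Jung proved the strong convergence of one implicit and two explicit algorithms built from the resolvents of $T$. We deduce all three of his theorems from a single inequality. This inequality holds along arbitrary sequences of points, so neither boundedness nor asymptotic regularity of the iterates has to be established. We use only Jung's hypotheses, and do not need his conditions on the differences of consecutive parameters.

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47H10, 47J25.

*Keywords:* Pseudocontractive mapping, resolvent, iterative algorithm, strong convergence, variational inequality.

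## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $T:C\to C$, with fixed point set $Fix(T)$, is *pseudocontractive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.$$

Expanding the squares shows that this is the same as monotonicity of $A:=I-T$, that is, $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$.

In 2010 and 2011, Tian [13] and Ceng, Ansari and Yao [5] studied algorithms for nonexpansive mappings that combine Moudafi's viscosity method [9] with Yamada's hybrid steepest descent method [17]. In 2019, Jung [6] extended such algorithms to a continuous pseudocontractive mapping $T$. Following Zegeye [18], he used the resolvent $T_r$, $r>0$, where $T_rx$ is the point $z\in C$ satisfying

$$\langle Tz,y-z\rangle-\frac1r\langle y-z,(1+r)z-x\rangle\le0,\quad\forall y\in C.\tag{1.1}$$

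For a Lipschitzian mapping $V$ and a Lipschitzian, strongly monotone mapping $F$, with constants as specified in Section 3, his algorithms are

$$x_t=P_C[t\gamma Vx_t+(I-t\mu F)T_{r_t}x_t],\tag{1.2}$$

$$x_{n+1}=P_C[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_{r_n}x_n],\tag{1.3}$$

and, when $C=H$,

$$x_{n+1}=\alpha_n\gamma Vx_n+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)T_{r_n}x_n.\tag{1.4}$$

Theorems 3.1–3.3 of [6] state that, under control conditions on the parameters, each algorithm converges strongly to the solution of a variational inequality over $Fix(T)$. There are three proofs. Those for (1.3) and (1.4) compare $T_{r_{n+1}}$ with $T_{r_n}$ and then obtain $x_{n+1}-x_n\to0$ from sequence lemmas found in Xu [16] and Suzuki [11].

More economical arguments are known for closely related algorithms. In 2012, Wang and Cui [15] treated the proximal point algorithm with a constant anchor and no conditions on consecutive parameters. In 2014, Aoyama and Kohsaka [2] treated viscosity and hybrid steepest descent methods for sequences of quasinonexpansive mappings. Suzuki [12] and Aoyama and Kimura [1] showed how to reduce such methods to the case of a constant anchor. The usual route in this literature first bounds the iterates. It then deals with the possible oscillation of their distance to the solution by Maingé's subsequence lemma [7] or a variant of it [10]; see [3, Lemma 3.1] for a recent lemma with the same purpose. The implicit algorithm needs a separate argument. This suggests the following.

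**Question.** Can one estimate prove the convergence of (1.2), (1.3) and (1.4), without any preliminary study of the iterates?

Lemma 3.1 is such an estimate. It concerns a single step taken from an arbitrary point. If it fails along a sequence of points, the failure itself forces those points to be bounded and almost fixed by the resolvents, and a weak cluster point then violates the variational inequality. Each convergence theorem follows in a few lines.

Apart from basic Hilbert space facts and the contraction principle, we quote only the minimax theorem for matrices. It is used solely to show that $T_r$ exists.

## 2. Preliminaries and lemmas

We write $\rightharpoonup$ for weak convergence. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $z\in K$,

$$z=P_Kx\iff\langle x-z,y-z\rangle\le0,\quad\forall y\in K.\tag{2.1}$$

If $K$ is convex, $B:K\to H$ is continuous and $z\in K$, then

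$$\langle By,y-z\rangle\ge0\ \ \forall y\in K\quad\Longrightarrow\quad\langle Bz,y-z\rangle\ge0\ \ \forall y\in K.\tag{2.2}$$

To see this, replace $y$ by $z+h(y-z)$, divide by $h$ and let $h\downarrow0$.

In this section $T:C\to C$ is continuous and pseudocontractive, $Fix(T)\ne\emptyset$, and $A=I-T$. The implication (2.2) and the next two lemmas belong to the classical theory of Minty [8] and Browder [4]; see also [18]. We include proofs so that nothing depends on the lemmas of [6].

**Lemma 2.1.** *The set $Fix(T)$ is closed and convex. If $w_n\in C$, $w_n\rightharpoonup p$ and $Aw_n\to0$, then $p\in Fix(T)$.*

*Proof.* We have

$$Fix(T)=\{p\in C:\langle Ay,y-p\rangle\ge0\ \ \forall y\in C\}.$$

The inclusion $\subset$ follows from monotonicity. For the converse, (2.2) with $y=Tp$ gives $-\|Ap\|^2\ge0$. The set on the right is closed and convex. For the last assertion, note that $C$ is weakly closed and pass to the limit in $\langle Ay,y-w_n\rangle\ge\langle Aw_n,y-w_n\rangle$. □

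The algorithms apply $T_r$ only to points of $C$, so the following lemma suffices.

**Lemma 2.2.** *For $x\in C$ and $r>0$, exactly one point $z=T_rx\in C$ satisfies (1.1), and $x-z=rAz$. The mapping $T_r:C\to C$ is nonexpansive, and*

$$\|T_rx-p\|^2\le\|x-p\|^2-\|x-T_rx\|^2,\quad\forall p\in Fix(T).\tag{2.3}$$

*Proof.* The mapping $By=y+rAy-x$ is continuous and monotone on $C$, and for $z\in C$,

$$z-hBz=(1-h-hr)z+hx+hrTz\in C,\qquad 0<h\le\tfrac1{1+r}.\tag{2.4}$$

Condition (1.1) says that $\langle Bz,y-z\rangle\ge0$ for all $y\in C$. By (2.4), it is equivalent to $Bz=0$, that is, to $x-z=rAz$. If also $x'-z'=rAz'$, then monotonicity of $A$ gives

$$\|x-x'\|^2\ge\|z-z'\|^2+\|rAz-rAz'\|^2.$$

This proves uniqueness and nonexpansiveness, and the choice $x'=z'=p$ proves (2.3).

For existence, fix $p\in Fix(T)$ and consider the weakly compact convex sets

$$K=\{z\in C:\|z-p\|\le\|x-p\|+1\},\qquad K_y=\{z\in K:\langle By,y-z\rangle\ge0\}\quad(y\in K).$$

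Given $y_1,\dots,y_m\in K$, put $M_{ij}=\langle By_i,y_i-y_j\rangle$. Monotonicity gives $M_{ij}+M_{ji}\ge0$, so $\xi^{\top}M\xi\ge0$ for every probability vector $\xi$. The minimax theorem [14] states that, for any real matrix $M$,

$$\max_\zeta\min_\xi\xi^{\top}M\zeta=\min_\xi\max_\zeta\xi^{\top}M\zeta,$$

where $\xi$ and $\zeta$ range over probability vectors. Here the right side is nonnegative. For a maximizer $\zeta$ on the left, the point $\sum_j\zeta_jy_j$ therefore lies in every $K_{y_i}$.

By compactness, some $z$ lies in all the sets $K_y$. By (2.2), $\langle Bz,y-z\rangle\ge0$ for all $y\in K$. Taking $y=p$ gives $\langle z-x,z-p\rangle\le-r\langle Az,z-p\rangle\le0$, so $\|z-p\|\le\|x-p\|$. Together with (2.4), this allows us to take $y=z-hBz$ for small $h>0$, and we get $Bz=0$. □

## 3. Iterative algorithms

Our standing assumptions are those of [6], except that $V$ and $F$ may take values outside $C$:

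- $T:C\to C$ is continuous and pseudocontractive, and $Fix(T)\ne\emptyset$;
- $V:C\to H$ is $l$-Lipschitzian, where $l\ge0$;
- $F:C\to H$ is $\rho$-Lipschitzian and satisfies $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in C$, where $\rho,\eta>0$;
- $0<\mu<2\eta/\rho^2$ and $0\le\gamma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\rho^2)}$.

Put $S=I-\mu F$ and $\kappa=(\tau-\gamma l)/2\in(0,\frac12]$. Then

$$\|Sx-Sy\|^2\le(1-2\mu\eta+\mu^2\rho^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$

Hence $P_{Fix(T)}(S+\gamma V)$ is a contraction of $C$ with constant $1-2\kappa$. Let $q$ be its fixed point. By (2.1), $q$ is the unique solution in $Fix(T)$ of the variational inequality

$$\langle(\mu F-\gamma V)q,q-p\rangle\le0,\quad\forall p\in Fix(T).\tag{3.1}$$

In the following lemma, the points $x_n$ need not be bounded or related to one another.

**Lemma 3.1.** *Let $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$ and $r_n>0$ satisfy*

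$$\lim_{n\to\infty}\alpha_n=0,\qquad\limsup_{n\to\infty}\beta_n<1,\qquad\liminf_{n\to\infty}r_n>0.\tag{3.2}$$

*Let $\{x_n\}$ be any sequence in $C$, and put*

$$y_n=P_C[\alpha_n\gamma Vx_n+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)T_{r_n}x_n].$$

*Then, for each $\varepsilon>0$ and all sufficiently large $n$,*

$$\|y_n-q\|^2\le(1-\kappa\alpha_n)\|x_n-q\|^2+\kappa\alpha_n\varepsilon.\tag{3.3}$$

*Proof.* After discarding finitely many indices, we may choose $c>0$ such that $\lambda_n:=1-\alpha_n-\beta_n\ge c$ and $r_n\ge c$ for all $n$. Write

$$w_n=T_{r_n}x_n,\qquad s_n=\|x_n-q\|,\qquad d_n=\|x_n-w_n\|,\qquad u=(\gamma V-\mu F)q.$$

By (2.3), $\|w_n-q\|^2\le s_n^2-d_n^2$.

**Step 1.** We estimate $\|y_n-q\|^2$. Regrouping terms gives $y_n=P_C[q+v_n+\alpha_nu]$, where

$$v_n=\alpha_nh_n+\beta_n(x_n-q)+\lambda_n(w_n-q),\qquad h_n=Sw_n-Sq+\gamma(Vx_n-Vq).$$

Here $\|h_n\|\le(1-\tau+\gamma l)s_n=(1-2\kappa)s_n$. The weights $\alpha_n,\beta_n,\lambda_n$ are nonnegative and sum to $1$, so convexity of $\|\cdot\|^2$ gives

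$$\|v_n\|^2\le\alpha_n(1-2\kappa)s_n^2+\beta_ns_n^2+\lambda_n(s_n^2-d_n^2)\le(1-2\kappa\alpha_n)s_n^2-cd_n^2.$$

In particular, $\|v_n\|\le s_n$. Since $P_C$ is nonexpansive and fixes $q$,

$$\|y_n-q\|^2\le\|v_n+\alpha_nu\|^2\le(1-2\kappa\alpha_n)s_n^2-cd_n^2+2\alpha_n\langle u,v_n\rangle+\alpha_n^2\|u\|^2.\tag{3.4}$$

**Step 2.** Suppose that (3.3) fails for infinitely many $n$, and keep only those indices. Comparing with (3.4) and dividing by $\alpha_n$, we get

$$\kappa\varepsilon+\kappa s_n^2+\frac{cd_n^2}{\alpha_n}<2\langle u,v_n\rangle+\alpha_n\|u\|^2.\tag{3.5}$$

The right side is at most $2\|u\|s_n+\|u\|^2$. Because the left side contains $\kappa s_n^2$, the sequence $\{s_n\}$ is bounded. Then $\{d_n^2/\alpha_n\}$ is bounded too, so $d_n\to0$. Consequently,

$$\|Aw_n\|=\frac{d_n}{r_n}\to0,\qquad\|v_n-(w_n-q)\|\le2\alpha_ns_n+\beta_nd_n\to0.$$

The bounded sequence $\{w_n\}$ has a subsequence converging weakly to some $p$, and $p\in Fix(T)$ by Lemma 2.1. Along this subsequence, $v_n\rightharpoonup p-q$. Now (3.5) and (3.1) give

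$$0<\kappa\varepsilon\le2\langle u,p-q\rangle\le0,$$

a contradiction. □

We turn first to the implicit algorithm. For $t\in(0,1)$ and $r_t>0$, equation (1.2) says that $x_t$ is a fixed point of

$$x\mapsto P_C[t\gamma Vx+tST_{r_t}x+(1-t)T_{r_t}x].$$

This self-mapping of $C$ has Lipschitz constant at most $t\gamma l+t(1-\tau)+1-t=1-2\kappa t<1$. Thus $x_t$ exists and is unique.

**Theorem 3.2.** *Under the standing assumptions, suppose that $\liminf_{t\to0}r_t>0$. Then the net $\{x_t\}$ given by (1.2) converges strongly, as $t\to0$, to the unique solution $q=P_{Fix(T)}(I-\mu F+\gamma V)q$ of (3.1).*

*Proof.* Let $t_n\to0$ in $(0,1)$ and let $\varepsilon>0$. Apply Lemma 3.1 with $\alpha_n=t_n$, $\beta_n=0$, $r_n=r_{t_n}$ and $x_n=x_{t_n}$. Then $y_n=x_n$, so (3.3) says that $\|x_{t_n}-q\|^2\le\varepsilon$ for all large $n$. □

Both explicit algorithms are special cases of

$$x_0\in C,\qquad x_{n+1}=P_C[\alpha_n\gamma Vx_n+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)T_{r_n}x_n].\tag{3.6}$$

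**Theorem 3.3.** *Under the standing assumptions, let $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$ and $r_n>0$ satisfy (3.2) and $\sum_{n=0}^\infty\alpha_n=\infty$. Then the sequence given by (3.6) converges strongly to the unique solution $q$ of (3.1).*

*Proof.* Let $\varepsilon>0$. In Lemma 3.1 we now have $y_n=x_{n+1}$, so there is $N$ such that

$$\|x_{n+1}-q\|^2-\varepsilon\le(1-\kappa\alpha_n)\big(\|x_n-q\|^2-\varepsilon\big),\quad\forall n\ge N.$$

Iterating gives

$$\|x_{n+1}-q\|^2\le\varepsilon+\|x_N-q\|^2\prod_{k=N}^n(1-\kappa\alpha_k).$$

The product tends to $0$ because $\sum\alpha_k=\infty$. Since $\varepsilon$ is arbitrary, $x_n\to q$. □

**Remark 3.4.** (1) The three theorems of [6] are recovered in full.

- Theorem 3.2 gives [6, Theorem 3.1].
- Theorem 3.3 with $\beta_n=0$ gives [6, Theorem 3.2]. It does not need the hypotheses $\sum|r_{n+1}-r_n|<\infty$ and $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n$ with $\sum\sigma_n<\infty$.
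- Theorem 3.3 with $C=H$ gives [6, Theorem 3.3]. It does not need the hypotheses $\liminf\beta_n>0$ and $r_{n+1}-r_n\to0$.

That such hypotheses can be dropped is known for closely related algorithms [2, 15]. Our contribution is the proof.

(2) Several ingredients are borrowed. Viewing a hybrid steepest descent step as a convex combination involving the contraction $I-\mu F$ is standard; see [1, 17]. The residual term in (2.3) is also what drives the arguments based on [7, 10]. Keeping this residual, divided by $\alpha_n$, in the remainder of a recursion is a device we recall from the literature on Halpern-type methods, although we cannot name its first source. The product estimate that ends the proof of Theorem 3.3 is the elementary argument behind the sequence lemma in [16].

(3) The simplification comes from giving up half of the contraction gain $2\kappa\alpha_ns_n^2$ in (3.4). This puts $\kappa s_n^2$ beside $cd_n^2/\alpha_n$ in (3.5), so that one inequality supplies both boundedness and a vanishing residual. The estimate is then independent of how the points $x_n$ were produced. For this reason it serves the implicit and explicit algorithms alike, with no induction for boundedness, no comparison of consecutive resolvents, no lemma on non-monotone sequences and no reduction to a constant anchor.

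## References

[1] K. Aoyama and Y. Kimura, *A note on the hybrid steepest descent methods*, arXiv:1101.0881.

[2] K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl., **2014** (2014), Article 17.

[3] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451.

[4] F. E. Browder, *Nonlinear monotone operators and convex sets in Banach spaces*, Bull. Amer. Math. Soc., **71** (1965), 780–785.

[5] L.-C. Ceng, Q. H. Ansari and J.-C. Yao, *Some iterative methods for finding fixed points and for solving constrained convex minimization problems*, Nonlinear Anal., **74** (2011), 5286–5302.

[6] J. S. Jung, *Strong convergence of general iterative algorithms for pseudocontractive mappings in Hilbert spaces*, Nonlinear Funct. Anal. Appl., **24**(2) (2019), 389–406.

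[7] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[8] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29** (1962), 341–346.

[9] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[10] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75** (2012), 742–750.

[11] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl., **305** (2005), 227–239.

[12] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl., **325** (2007), 342–352.

[13] M. Tian, *A general iterative algorithm for nonexpansive mappings in Hilbert spaces*, Nonlinear Anal., **73** (2010), 689–694.

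[14] J. von Neumann, *Zur Theorie der Gesellschaftsspiele*, Math. Ann., **100** (1928), 295–320.

[15] F. Wang and H. Cui, *On the contraction-proximal point algorithms with multi-parameters*, J. Global Optim., **54** (2012), 485–491.

[16] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[17] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, 473–504.

[18] H. Zegeye, *An iterative approximation method for a common fixed point of two pseudocontractive mappings*, ISRN Math. Anal., **2011** (2011), Article ID 621901.
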